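# Equilibria of the power method for the structured singular value: existence, decomposition and computation

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Packard, Fan and Doyle showed that the complex structured singular value $\mu$ is an equilibrium value of their power iteration, provided the maximizing eigenvalue is simple and its eigenvectors are nondegenerate. This paper removes both hypotheses when $\mu>0$. With denominators cleared, the equilibrium equations have a solution at $\mu$ for every matrix. The stronger conclusion, a decomposition with a positive definite scaling, holds for all completely reducible matrices exactly when $s=0$ or $2s+f\le3$, where $s$ and $f$ count the repeated scalar and full blocks. In those cases one scaling serves the entire eigenspace. We also give a randomized power algorithm which solves one eigenvalue problem per cycle. In exact arithmetic, and from any start with a positive lower bound, its lower bounds increase to an equilibrium value. Its expected cost is polynomial in the dimension and in the reciprocal of the backward error.

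## 2 Introduction

The standard lower bound for the structured singular value [Doy] comes from the power iteration of Packard, Fan and Doyle [PacFD]. The iteration rests on their Theorem 6.3, which extends work of [FanT] and [DanKL]. That theorem says that if $Q$ maximizes $\rho(QM)$, then a scaling $D$ makes a right eigenvector of $QDMD^{-1}$ a left eigenvector as well. It assumes that the eigenvalue is simple and that certain block components of the eigenvectors do not vanish. Convergence is not proved in [PacFD], which reports limit cycles and a stable equilibrium with value below $\rho(M)$.

The iteration has since been extended to real uncertainty [YouD], to repeated full blocks [MusBSH] and to measured data [GueLR]. The same hypotheses appear in [PacD] and [GueLR]. The gradient flow of [GugRK] is monotone while the eigenvalue stays simple, and its stationary points are characterized under nondegeneracy.

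We prove three things, for complex blocks and $\mu>0$.

1. At an optimal $Q$, every eigenvector for $\mu$ belongs to an equilibrium, possibly a degenerate one (Theorem 5.1).
2. We determine the block structures for which the decomposition of [PacFD] exists for all completely reducible matrices (Theorem 6.1). Every matrix can be made completely reducible without changing $\mu$. For every structure, the hypotheses of [PacFD] hold for almost all matrices (Theorem 6.3).
3. From any start with a positive lower bound, a modified algorithm approaches the set of equilibria, with no assumption on multiplicities or spectral gaps (Theorem 7.3, Corollary 7.4). Its cost is bounded explicitly in exact arithmetic. The limiting value is a lower bound and need not equal $\mu$.

## 3 Definitions

Let $\mathbf\Delta\subset\mathbb C^{n\times n}$ be the algebra of block diagonal matrices with $s$ *repeated scalar* blocks $\delta_jI$ and $f$ square *full* blocks, all complex. A $1\times1$ block is counted as full, so repeated scalar blocks have size at least 2. Let $\mathbf{B\Delta}$ be the set of contractions in $\mathbf\Delta$, and $\mathcal Q$ the set of unitaries in $\mathbf\Delta$. Let $\mathcal D$ be the set of positive definite matrices commuting with $\mathbf\Delta$. Then
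$$\mu(M)=\max_{\Delta\in\mathbf{B\Delta}}\rho(\Delta M).$$
We write $x_j$ for the $j$th block component of a vector, $\bar\sigma$ for the largest singular value, and $\operatorname{Re}A$, $\operatorname{Im}A$ for the Hermitian real and imaginary parts of a matrix.

**Theorem 3.1** ([Doy], [PacD]) *We have $\mu(M)=\max_{Q\in\mathcal Q}\rho(QM)$. If $2s+f\le3$, then also $\mu(M)=\inf_{D\in\mathcal D}\bar\sigma(DMD^{-1})$.*

Call $Q\in\mathcal Q$ *optimal* if $\mu(M)$ is an eigenvalue of $QM$. Every maximizer of $\rho(QM)$ is optimal after multiplication by a phase.

**Definition 3.2** Vectors $x,y$ are *aligned* if $y_j^*x_j\ge0$ in each repeated scalar block and $y_j^*x_j=\|y_j\|\|x_j\|$ in each full block. Equivalently,
$$\operatorname{Re}y^*\Delta x\le\operatorname{Re}y^*x\quad\text{for all }\Delta\in\mathbf{B\Delta}.\tag{3.1}$$
They are *strictly aligned* if, in addition, $y_j^*x_j>0$ for all $j$. A *(strict) equilibrium* with value $\beta>0$ consists of $Q\in\mathcal Q$ and (strictly) aligned unit vectors $x,y$ such that
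$$QMx=\beta x,\qquad y^*QM=\beta y^*.$$

Put $b=x$, $a=Q^*x$, $w=y$ and $z=Q^*y$. At a strict equilibrium these vectors satisfy $Mb=\beta a$, $M^*z=\beta w$, and
$$
\begin{aligned}
z_j&=\frac{w_j^*a_j}{|w_j^*a_j|}\,w_j,& b_j&=\frac{a_j^*w_j}{|a_j^*w_j|}\,a_j&&\text{(repeated scalar blocks)},\\
z_j&=\frac{\|w_j\|}{\|a_j\|}\,a_j,& b_j&=\frac{\|a_j\|}{\|w_j\|}\,w_j&&\text{(full blocks)}.
\end{aligned}\tag{3.2}
$$
These are the fixed point equations (7.5) of [PacFD]. A general equilibrium satisfies them with the denominators cleared.

If $y$ is a positive multiple of $D^2x$ for some $D\in\mathcal D$, then $u=Dx/\|Dx\|$ gives the *decomposition*
$$QDMD^{-1}=\beta uu^*+X_\perp,\qquad X_\perp u=0,\quad u^*X_\perp=0.\tag{3.3}$$
Such a $D$ exists at every strict equilibrium, by Lemma 4.2 of [PacFD].

**Definition 3.3** A subspace is *invariant* if $M$ and every $\Delta\in\mathbf\Delta$ map it into itself. The matrix $M$ is *irreducible* if the only invariant subspaces are $0$ and $\mathbb C^n$. It is *completely reducible* if $\mathbb C^n$ is a direct sum of minimal invariant subspaces, or equivalently if every invariant subspace has an invariant complement.

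For $s=0$, draw an edge $(i,j)$ when $i\ne j$ and the block $M_{ij}$ is nonzero. Then $M$ is irreducible exactly when this graph is strongly connected. It is completely reducible exactly when every edge lies on a directed cycle. For every structure, $M$ and $QM$ have the same invariant subspaces.

## 4 Matrix facts

We use Hurwitz's theorem: a locally uniform limit of zero-free holomorphic functions on a connected open set is zero-free or identically zero. We also use the analyticity of a simple eigenvalue and its eigenvectors [Kat].

### 4.1 Eigenvalues on the boundary

The first lemma uses a standard argument from the theory of stable polynomials; see [ChoOSW].

**Lemma 4.1** *Let $\mu(A)\le1$, and let the columns of $X,Y\in\mathbb C^{n\times k}$, $k\ge1$, be bases of $\ker(I-A)$ and $\ker(I-A^*)$. Then either $\det(Y^*GX)=0$ for all $G\in\mathbf\Delta$, or $\det(Y^*GX)\ne0$ for all $G\in\mathbf\Delta$ with $\operatorname{Re}G>0$.*

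**Proof:** If $t>0$ and $\operatorname{Re}G>0$, then $\bar\sigma((I+tG)^{-1})<1$. Hence $I+tG-A$ is invertible.

Complete $X$ and $Y$ to nonsingular matrices $\hat X$ and $\hat Y$. Then $\hat Y^*(I-A)\hat X=\operatorname{diag}[0_k,C]$ with $C$ nonsingular. So for some constant $c\neq0$,
$$t^{-k}\det(I-A+tG)\longrightarrow c\,\det(Y^*GX)\qquad(t\downarrow0),$$
locally uniformly in $G$. Apply Hurwitz's theorem. ∎

**Lemma 4.2** *Suppose that all blocks are $1\times1$, that $M$ is irreducible, and that $\mu(M)\le1$. If a principal submatrix satisfies $M_{SS}x=x$, then $x$, extended by zeros, is fixed by $M$.*

**Proof:** Let $T$ be the complement of $S$, which we may assume nonempty. We must show that $M_{TS}x=0$.

First suppose that $S$ is minimal among the sets with $\det(I-M_{SS})=0$, and that $x\neq0$. By minimality, no nonzero right or left null vector of $I-M_{SS}$ has a zero entry. The null spaces are therefore one-dimensional. Since $\mu(M_{SS})\le1$, Lemma 4.1 with $G=I$ shows that the two null vectors are not orthogonal. Thus $1$ is a simple eigenvalue of $M_{SS}$.

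For $\Delta_T=\operatorname{diag}[\delta_t]_{t\in T}$ near zero, put
$$A(\delta)=M_{SS}+M_{ST}(I-\Delta_TM_{TT})^{-1}\Delta_TM_{TS}.$$
For $\Delta=\operatorname{diag}[\Delta_S,\Delta_T]$ we have
$$\det(I-\Delta M)=\det(I-\Delta_TM_{TT})\det(I-\Delta_SA(\delta)),$$
so $\mu(A(\delta))\le1$. The simple eigenvalue continues to a holomorphic function $\lambda(\delta)$ with $|\lambda(\delta)|\le1=\lambda(0)$. By the maximum principle, $\lambda\equiv1$.

Choose holomorphic right and left eigenvectors, a column $x(\delta)$ and a row $\ell(\delta)$, normalized by $x_1=1$ and $\ell x=1$. Near $\delta=0$ they have no zero entry. Put $\pi_j=\ell_jx_j$. By Lemma 4.1, $\sum g_j\pi_j\ne0$ whenever all $\operatorname{Re}g_j>0$. If two of the $\pi_j$ had different arguments, their two terms would range over all of $\mathbb C$, and the sum could be made zero. So all $\pi_j$ have the same argument, and they are positive because their sum is 1. Being real and holomorphic, they are constant.

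Write $\partial=\partial/\partial\delta_t$. The matrix
$$\partial A=M_{ST}(I-\Delta_TM_{TT})^{-1}e_t\;e_t^*(I-M_{TT}\Delta_T)^{-1}M_{TS}$$
has rank at most one, and $\ell(\partial A)x=\partial\lambda=0$. So at each $\delta$ one of the following holds.

- $(\partial A)x=0$. Then $(A-I)\partial x=0$, and $x_1=1$ forces $\partial x=0$.
- $\ell(\partial A)=0$. Then $(\partial\ell)(A-I)=0$. Since $\ell_1=\pi_1$ is constant, $\partial\ell=0$. Since $x_j=\pi_j/\ell_j$, again $\partial x=0$.

Hence $x(\delta)$ is constant. With $v=M_{TS}x$, this gives
$$\sum_{l\ge1}M_{ST}(\Delta_TM_{TT})^{l-1}\Delta_Tv\equiv0.\tag{4.1}$$

Suppose $v\ne0$. By irreducibility there is a sequence $t_1,\dots,t_l$ in $T$ with $v_{t_1}\ne0$, all $M_{t_{i+1}t_i}\neq0$, and column $t_l$ of $M_{ST}$ nonzero. Choose one with $l$ minimal. In any such shortest sequence, the $i$th term is at distance exactly $i-1$ from the support of $v$. So no reordering contributes to the coefficient of $\delta_{t_1}\cdots\delta_{t_l}$ in (4.1), and that coefficient is nonzero. This contradiction gives $v=0$.

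For general $S$, use induction on the number of nonzero entries of $x$. If $x\ne0$, its support contains a minimal set of the kind just treated. So it contains the support of a nonzero vector $x'$ with $Mx'=x'$. Subtracting a suitable multiple of $x'$ preserves $M_{SS}x=x$ and shrinks the support. ∎

### 4.2 Linear algebra lemmas

For $1\times1$ blocks and an irreducible determinantal polynomial, the next lemma is due to Al Ahmadieh and Vinzant [AlAV, Theorem 6.6]. A unitary analogue appears in [SchH]. We need full blocks, so we give a proof.

**Lemma 4.3** *Let $s=0$ and let $H$ be completely reducible. Suppose that*
$$H+Z\text{ is invertible whenever }Z\in\mathbf\Delta\text{ and }\operatorname{Im}Z>0\text{ or }\operatorname{Im}Z<0.\tag{4.2}$$
*Then $D^2H=H^*D^2$ for some $D\in\mathcal D$.*

**Proof:** We begin with three observations.

(a) Choose $l$ blocks and a unit vector $u_j$ in each. Then $h=[u_i^*H_{ij}u_j]$ satisfies (4.2) for diagonal $Z$. To see this, let $V$ be the isometry whose columns are the $u_j$, and take $Z=V\operatorname{diag}[z]V^*\pm \mathrm it(I-VV^*)$. As $t\to\infty$, the function $(\pm \mathrm it)^{l-n}\det(H+Z)$ tends to $\det(h+\operatorname{diag}[z])$, and Hurwitz's theorem applies.

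(b) Add real numbers to the last $l-2$ diagonal entries of $h$, so that the trailing submatrix $K$ is invertible. Then the $2\times2$ Schur complement of $K$ satisfies (4.2). This also follows from Hurwitz's theorem, by letting the imaginary parts of $z_3,\dots,z_l$ tend to zero.

(c) By (a) with $l=1$, the diagonal blocks of a matrix satisfying (4.2) are Hermitian. If a $2\times2$ matrix $F$ satisfies (4.2) for diagonal $Z$, then $F$ minus its diagonal has real eigenvalues. So $F_{12}F_{21}\ge0$.

Let $(i,j)$ be an edge of the graph of $H$. By (a) and (c), the quotient $(u^*H_{ji}^*v)/(u^*H_{ij}v)$ is nonnegative wherever it is defined. It is holomorphic in $(\bar u,v)$, so it is constant. Thus
$$H_{ji}^*=c_{ij}H_{ij},\qquad c_{ij}\ge0.$$

We claim that the product of the $c_{ij}$ around every directed cycle is 1. We use induction on the length $l$, the case $l=2$ being clear.

Suppose the cycle has a chord $(i,j)$. The chord closes a shorter directed cycle, so $c_{ij}>0$. Then $(j,i)$ is an edge with $c_{ji}=1/c_{ij}$, and it closes a second shorter cycle. Multiplying the two identities proves the claim.

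Suppose there is no chord. Number the vertices $1,\dots,l$ cyclically, and choose the $u_j$ so that every $a_i=h_{i,i+1}$ is nonzero. Then $h_{i+1,i}=c_i\bar a_i$, where $c_i=c_{i,i+1}$. The matrix $K$ in (b) is tridiagonal. Its determinant is real and can be given any real value. Put
$$\alpha=a_2\cdots a_l,\qquad c'=c_2\cdots c_l,\qquad \tau=(-1)^l/\det K.$$
The off-diagonal entries of the Schur complement are $a_1+\tau c'\bar\alpha$ and $c_1\bar a_1+\tau\alpha$. With $p=a_1\alpha\neq0$ and $c=c_1c'$, observation (c) gives
$$c_1|a_1|^2+\tau(p+c\bar p)+\tau^2c'|\alpha|^2\ge0\qquad\text{for all real }\tau\ne0.$$
If $c\ne1$, then $p$ is real, and the discriminant gives $(1+c)^2\le4c$, which is impossible. This proves the claim.

Every edge lies on a cycle, so every $c_{ij}$ is positive and every edge can be reversed. By the claim, $c_{ij}=d_i^2/d_j^2$ for some positive numbers $d_j$. Take $D=\operatorname{diag}[d_jI]$. ∎

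The last lemma is a form of the two-sided residual bound of [KahPJ].

**Lemma 4.4** *Let $x,y$ be unit vectors and $\beta$ a real number. Put $p=\beta x-Ax$ and $q=\beta y-A^*y$. There is a matrix $F$ with $\bar\sigma(F)^2\le\|p\|^2+\|q\|^2$, $(A+F)x=\beta x$ and $y^*(A+F)=\beta y^*$.*

**Proof:** Since $y^*p=q^*x$, the matrix $F=px^*+yq^*(I-xx^*)$ satisfies both equations. Its squared Frobenius norm is at most $\|p\|^2+\|q\|^2$. ∎

## 5 Eigenvector characterization of local maxima

Theorem 5.1 of [PacFD] is proved by differentiating the eigenvalue, and this requires simplicity. We differentiate a residual instead, following McShane's penalty proof of the multiplier rule [McS].

**Theorem 5.1** *Let $Q\in\mathcal Q$ be a local maximizer of $\rho(\Delta M)$ over $\mathbf{B\Delta}$, and let $\beta=\rho(QM)>0$. For every unit vector $x$ with $QMx=\beta x$, there is a vector $y$ such that $(Q,x,y)$ is an equilibrium. In particular, $\mu(M)$ is an equilibrium value whenever it is positive.*

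**Proof:** For $t>0$, let $(\Delta_t,x_t)$ minimize
$$\|((\beta+t^2)I-\Delta M)v\|+t\left(\|\Delta-Q\|_F^2+\|v-x\|^2\right)$$
over $\Delta\in\mathbf{B\Delta}$ and $v\in\mathbb C^n$. The value at $(Q,x)$ is $t^2$, so $(\Delta_t,x_t)\to(Q,x)$ as $t\to0$.

For small $t$ we have $\rho(\Delta_tM)\le\beta$ and $x_t\ne0$. Hence $r_t=((\beta+t^2)I-\Delta_tM)x_t$ is nonzero, and the objective is differentiable at the minimizer. With $y_t=r_t/\|r_t\|$, the first order conditions give
$$((\beta+t^2)I-\Delta_tM)^*y_t=O(t),\qquad \operatorname{Re}y_t^*(\Delta-\Delta_t)Mx_t\le O(t)\quad(\Delta\in\mathbf{B\Delta}).$$
Let $y$ be a limit point of the unit vectors $y_t$. Then $y^*QM=\beta y^*$, and $\operatorname{Re}y^*\Delta Mx\le\beta\operatorname{Re}y^*x$ for all $\Delta\in\mathbf{B\Delta}$. Replacing $\Delta$ by $\Delta Q$ gives (3.1). The last statement follows from Theorem 3.1. ∎

**Remark:** The vectors $x$ and $y$ may have different supports, and may even be orthogonal. So this theorem does not by itself produce a scaling $D$.

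## 6 Decomposition

We now ask when (3.3) holds with $\beta=\mu(M)$. Some condition on $M$ is needed, as Section 9.1 shows.

**Theorem 6.1** *(i) Suppose $s=0$ or $2s+f\le3$. Let $M$ be completely reducible with $\mu=\mu(M)>0$, and let $Q$ be any optimal matrix. Then there is $D\in\mathcal D$ such that*
$$D^2\ker(\mu I-QM)=\ker(\mu I-(QM)^*).\tag{6.1}$$
*If these kernels have dimension $k$, then*
$$QDMD^{-1}=\mu UU^*+X_\perp,\qquad U^*U=I_k,\quad X_\perp U=0,\quad U^*X_\perp=0.\tag{6.2}$$
*In particular, $\mu$ is a singular value of $DMD^{-1}$ of multiplicity at least $k$.*

*(ii) For every other block structure, there is a completely reducible $M$ with $\mu(M)=1$ for which (3.3) has no solution with $\beta=1$.*

**Proof:** Part (ii) is proved in Section 9.2. Equation (6.2) follows from (6.1) by taking the columns of $U$ to be an orthonormal basis of $D\ker(\mu I-QM)$.

To prove (6.1), replace $M$ by $QM/\mu$. Put $\mathcal X=\ker(I-M)$ and $\mathcal Y=\ker(I-M^*)$. We will use the fact that a contraction and its adjoint have the same fixed vectors.

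*The case $s=0$.* The irreducible summands of $M$ occupy disjoint sets of blocks and can be treated separately. So assume that $M$ is irreducible, $\mu(M)\le1$, and $k=\dim\mathcal X\ge1$. If $f=1$, then $M$ is a contraction and $D=I$ works.

Let $f\ge2$. After a generic unitary change of basis in each block, no nonzero block $M_{ij}$ has a zero entry. This change affects neither $\mathbf\Delta$ nor $\mathcal D$. Now $M$ and $M^*$ are irreducible for the structure of diagonal matrices. Their structured singular values for that structure are at most 1, since diagonal matrices belong to $\mathbf\Delta$. Lemma 4.2, applied to both, gives
$$\dim(\mathcal X\cap\mathbb C^S)=\dim\ker(I-M_{SS})=\dim(\mathcal Y\cap\mathbb C^S)\tag{6.3}$$
for every coordinate subspace $\mathbb C^S$.

Let $X,Y$ be basis matrices of $\mathcal X,\mathcal Y$. Choose $k$ rows of $X$ that form an invertible matrix. By (6.3), the same rows of $Y$ form an invertible matrix. So $\det(Y^*GX)\ne0$ when $G$ is the diagonal projection onto those rows. Lemma 4.1, for the original structure, now gives
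$$\det(Y^*GX)\ne0\qquad\text{for all }G\in\mathbf\Delta\text{ with }\operatorname{Re}G>0.\tag{6.4}$$
We can therefore define $\Pi=X(Y^*X)^{-1}Y^*$, the projection onto $\mathcal X$ along $\mathcal Y^\perp$. We check that Lemma 4.3 applies to $\Pi$.

Let $Z\in\mathbf\Delta$ have definite imaginary part, and suppose $(\Pi+Z)v=0$. Write $\Pi v=X\xi$. Then $v=-Z^{-1}X\xi$, and $Y^*v=Y^*X\xi$, so
$$Y^*(I+Z^{-1})X\xi=0.$$
One of the matrices $\pm \mathrm i(I+Z^{-1})$ has positive definite real part. By (6.4), $\xi=0$, and hence $v=0$. Thus $\Pi$ satisfies (4.2).

Next let $S$ be a union of blocks with complement $T$, and suppose $\Pi\mathbb C^S\subset\mathbb C^S$. The diagonal parts $\Pi_{SS}$ and $\Pi_{TT}$ are projections, of ranks $k_S$ and $k_T$ with $k_S+k_T=k$. Since $\Pi^*$ projects onto $\mathcal Y$ and preserves $\mathbb C^T$,
$$\dim(\mathcal X\cap\mathbb C^S)=k_S,\qquad\dim(\mathcal Y\cap\mathbb C^T)=k_T.$$
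By (6.3), both $\mathcal X$ and $\mathcal Y$ split along $\mathbb C^S\oplus\mathbb C^T$. So $\Pi$ preserves $\mathbb C^T$ as well, and $\Pi$ is completely reducible.

Lemma 4.3 gives $D^2\Pi=\Pi^*D^2$. Comparing ranges, $D^2\mathcal X=\mathcal Y$.

*The case $2s+f\le3$.* It suffices to find $D\in\mathcal D$ with $\bar\sigma(DMD^{-1})\le1$.

First let $M$ be irreducible. Take a minimizing sequence $D_i$ in Theorem 3.1, with $\bar\sigma(D_i)=1$. Along a subsequence, $D_i\to D\ne0$ and $D_iMD_i^{-1}\to N$, where $\bar\sigma(N)\le1$. Since $DM=ND$ and $D$ commutes with $\mathbf\Delta$, the kernel of $D$ is a proper invariant subspace. It is therefore zero, and $D\in\mathcal D$.

In general, each minimal invariant summand is the direct sum of its intersections with the blocks. A change of basis inside the repeated scalar blocks makes the summands orthogonal. On each summand the induced structure again has $2s+f\le3$, so the irreducible case applies. We obtain an invertible $W$, commuting with $\mathbf\Delta$, such that $\bar\sigma(WMW^{-1})\le1$. Take $D=(W^*W)^{1/2}$. ∎

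Any matrix can be reduced to the case just treated. Take a maximal chain $0=V_0\subset\dots\subset V_l=\mathbb C^n$ of invariant subspaces. Let $P_i$ be the orthogonal projection onto $V_i\ominus V_{i-1}$, and put $M^\circ=\sum P_iMP_i$. For $s=0$, this deletes the blocks $M_{ij}$ that join different strongly connected components.

**Corollary 6.2** *Suppose $s=0$ or $2s+f\le3$, and let $M$ be any matrix with $\mu(M)>0$. Then $M$ and $M^\circ$ have the same $\mu$ and the same optimal matrices, and Theorem 6.1(i) applies to $M^\circ$.*

**Proof:** Since $\mathbf\Delta$ is closed under adjoints, it commutes with each $P_i$. Thus $\Delta M$ is block triangular with diagonal part $\Delta M^\circ$, and the two have the same characteristic polynomial. Maximality of the chain makes $M^\circ$ completely reducible. ∎

**Remark:** The eigenvectors in Theorem 6.1(i) may still have zero block components, but $x$ and $D^2x$ vanish on the same blocks. Deleting those blocks leaves a principal submatrix with a strict equilibrium of value $\mu$.

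The hypotheses of [PacFD] are described as generic in [GugRK, Remark 3.1]. We prove this, together with a finiteness statement needed in Section 7.

**Theorem 6.3** *For every block structure there is a semialgebraic set $\mathcal N\subset\mathbb C^{n\times n}$ of measure zero with the following property. If $M\notin\mathcal N$, then all equilibria of $M$ are strict, and they yield only finitely many tuples $(\beta,a,b,z,w)$ up to a common phase of the vectors. Moreover, $\mu(M)$ is a simple eigenvalue of $QM$ for every optimal $Q$.*

**Proof:** We count real dimensions of semialgebraic sets [BocCR]. In a block of size $m$, consider the quadruples $(a_j,b_j,z_j,w_j)$ such that $b_j,w_j$ are aligned and $b_j=Q_ja_j$, $w_j=Q_jz_j$ for an admissible unitary $Q_j$.

- In a repeated scalar block, the pairs with $w_j^*b_j>0$ have dimension $4m-1$, and those with $w_j^*b_j=0$ have dimension $4m-2$. The phase $Q_j$ adds one dimension.
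- In a full block, a strict quadruple is determined by $a_j,b_j$ of equal norm and a positive ratio, which gives dimension $4m$. A nonstrict quadruple has $w_j=z_j=0$ or $a_j=b_j=0$, which gives $4m-1$.

So the quadruples $(a,b,z,w)$ have dimension at most $4n$, and the nonstrict ones at most $4n-1$. Normalizing $b$ and $w$ removes two dimensions, the common phase removes one, and $\beta$ adds one. For fixed data, the solutions $M$ of $Mb=\beta a$, $M^*z=\beta w$ form an affine space of dimension $2(n-1)^2$, or the empty set.

The pairs consisting of a matrix and an equilibrium tuple, taken modulo phase, therefore have dimension at most
$$4n-2+2(n-1)^2=2n^2.$$
The nonstrict pairs have smaller dimension. Hence the matrices with a nonstrict equilibrium, and those with infinitely many tuples, form sets of dimension less than $2n^2$. Let $\mathcal N$ be their union together with the nilpotent matrices.

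Let $M\notin\mathcal N$ and let $Q$ be optimal. By Theorem 5.1, every unit eigenvector for $\mu(M)$ belongs to an equilibrium. By finiteness the eigenspace is one-dimensional. By strictness $y^*x>0$, so the eigenvalue is simple. ∎

## 7 Lower bound power algorithm

We now turn the argument of Theorem 5.1 into an algorithm. At a level $\gamma$ slightly above the current bound, we try to solve $\gamma x=\Delta Mx$. Success raises the bound. If progress stalls, the normalized residual is nearly an aligned left eigenvector.

Minimizing a residual at a trial level is related to the gain-based method of [SeiPB] and the inner-outer iteration of [GugRK]. Eliminating the perturbation for a fixed vector is also the starting point of [GnaNNP].

Scale $M$ so that $\bar\sigma(M)=1$. Fix $0<\varepsilon\le1/10$, and put
$$\theta=1\ \text{ if }s=0,\qquad\theta=\varepsilon\ \text{ if }s>0.$$

A *cycle* starts from $Q\in\mathcal Q$ with $\beta=\rho(QM)>0$. Adjust the phase of $Q$ and choose a unit vector $x^0$ with $QMx^0=\beta x^0$. Set
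$$\eta=\theta\varepsilon^2\beta/4,\qquad\gamma=\beta+\eta,\qquad x=x^0.$$
Then repeat the following *pass*.

1. Put $v=Mx$. Choose $U\in\mathcal Q$ so that each $\operatorname{Re}x_j^*U_jv_j$ takes its maximum value $p_j$. Thus $p_j=|x_j^*v_j|$ in a repeated scalar block, and $p_j=\|x_j\|\|v_j\|$ in a full block.
2. Let $t_j$ be the point of $[1-\theta,1]$ nearest to $\gamma p_j/\|v_j\|^2$, with $t_j=1$ if $v_j=0$. Put $\Lambda=\operatorname{diag}[t_jI]$, $\Delta=\Lambda U$ and $r=\gamma x-\Delta v$.
3. If $\|r\|\le(\eta/6)^n$, take the *ascent exit*.
4. Put $y=r/\|r\|$ and $g=\gamma y-M^*\Delta^*y$. If $\|g\|\le\varepsilon$, take the *final exit*.
5. Replace $x$ by $x-\|r\|g/9$.

At the ascent exit, draw $\zeta$ uniformly from the unit circle and form
$$Q(\zeta)=\operatorname{diag}\left[\frac{t_j+\zeta}{1+t_j\zeta}\,U_j\right]\in\mathcal Q,\tag{7.1}$$
where the fraction is 1 if $t_j=1$. Replace $Q$ by $Q(\zeta)$ if $\rho(Q(\zeta)M)>\beta$. In either case begin a new cycle.

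At the final exit, let $J=\{j:x_j^*r_j<0\}$. These numbers are real, since $x_j^*r_j=\gamma\|x_j\|^2-t_jp_j$. Set the blocks of $x$ in $J$ to zero, and normalize the result to a unit vector $\hat x$. Return $Q,\beta,U,\hat x,y$.

**Lemma 7.1** *A cycle has at most $2+18n\varepsilon^{-2}\log(6/\eta)$ passes. Throughout the cycle,*
$$\|r\|\le\eta,\qquad\|x-x^0\|\le\theta\varepsilon\beta/2.\tag{7.2}$$

**Proof:** Steps 1 and 2 minimize $\|\gamma x-\Lambda Uv\|$ over $U\in\mathcal Q$ and $t_j\in[1-\theta,1]$. Comparison with $Q$ gives $\|r\|\le\eta$ in the first pass.

Put $A=\gamma I-\Delta M$, so that $\bar\sigma(A)\le3$. Step 5 produces $x^+=x-A^*r/9$. By minimality, the next residual satisfies
$$\|r^+\|^2\le\|Ax^+\|^2\le\|r\|^2-\|A^*r\|^2/9=\|r\|^2(1-\|g\|^2/9).$$
Thus $\|r^+\|\le\|r\|(1-\|g\|^2/18)$. Since $\|g\|>\varepsilon$ whenever step 5 is reached, the bound on the number of passes follows. Also
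$$\|x^+-x\|=\frac{\|r\|\|g\|}9\le\frac2\varepsilon\left(\|r\|-\|r^+\|\right).$$
Summing over the passes gives $\|x-x^0\|\le2\eta/\varepsilon$. ∎

**Lemma 7.2** *At the ascent exit, $\rho(\Delta M)\ge\beta+\eta/2$. At the final exit, $\hat x$ and $y$ are aligned unit vectors, and*
$$\|UM\hat x-\beta\hat x\|<4\varepsilon,\qquad\|(UM)^*y-\beta y\|<3\varepsilon.\tag{7.3}$$

**Proof:** By (7.2), $0.95\le\|x\|\le1.05$. At the ascent exit, the smallest singular value of $A$ is therefore at most $2(\eta/6)^n$. Hence
$$|\det A|\le2\cdot3^{n-1}(\eta/6)^n\le(\eta/2)^n,$$
and some eigenvalue of $\Delta M$ lies within $\eta/2$ of $\gamma$.

Now consider the final exit. In a full block with $x_j\ne0$, the vector $r_j$ is a real multiple of $x_j$. So deleting the blocks in $J$ makes $x$ aligned with $y$. We show that this deletion is small.

Put $e=(QM-\beta I)x=(QM-\beta I)(x-x^0)$. Then
$$\|e\|\le\theta\varepsilon\beta,\qquad\|v_j\|\le\beta\|x_j\|+\|e_j\|.\tag{7.4}$$
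Let $j\in J$. If $t_j>1-\theta$, then $t_j\le\gamma p_j/\|v_j\|^2$. This gives $t_jp_j\le\gamma\|x_j\|^2$, contrary to $j\in J$. So $t_j=1-\theta$, and $\gamma\|x_j\|<(1-\theta)\|v_j\|$. By (7.4), $\theta\beta\|x_j\|\le\|e_j\|$. The deleted part of $x$ therefore has norm at most $\varepsilon$.

Next we claim that
$$\|(I-\Lambda)v\|\le1.05\,\varepsilon,\qquad\|(I-\Lambda)y\|\le\varepsilon.$$
This is immediate if $\theta=\varepsilon$. If $\theta=1$, all blocks are full. Then $t_j<1$ implies $r_j=0$, and
$$(1-t_j)\|v_j\|=\max(\|v_j\|-\gamma\|x_j\|,0)\le\|e_j\|,$$
which proves the claim.

Finally,
$$UMx-\beta x=U(I-\Lambda)v-r+\eta x,\qquad (UM)^*y-\beta y=M^*U^*(I-\Lambda)y-g+\eta y.$$
Since $\eta\le\varepsilon/40$, these vectors have norms at most $1.11\varepsilon$ and $2.03\varepsilon$. The deletion adds at most $2\varepsilon$ to the first residual and leaves a vector of norm at least $0.85$. As $3.11/0.85<4$, we obtain (7.3). ∎

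**Theorem 7.3** *Let $\bar\sigma(M)=1$ and $0<\varepsilon\le1/10$. Start from any $Q_0\in\mathcal Q$ with $\beta_0=\rho(Q_0M)>0$. In exact arithmetic the algorithm stops with probability one. The expected number of cycles is at most*
$$1+\frac{9}{\theta\varepsilon^2}\log\frac{\mu(M)}{\beta_0},$$
*and each cycle has at most $2+18n\varepsilon^{-2}\log\big(24/(\theta\varepsilon^2\beta_0)\big)$ passes. The output satisfies (7.3) and*
$$\beta_0\le\beta=\rho(QM)\le\mu(M).$$
*Moreover, for some $E$ with $\bar\sigma(E)\le5\varepsilon$, the matrix $M+E$ has a strict equilibrium of value $\beta$ with unitary factor $U$.*

**Proof:** The bound $\beta$ never decreases and never exceeds $\mu(M)$. Lemma 7.1 bounds the number of passes.

Consider an ascent exit. The function $Q(\zeta)$ in (7.1) is holomorphic near the closed unit disk, and $Q(0)=\Delta$. By Vesentini's theorem [Ves], the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. So, conditionally on the past,
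$$\mathbb E\log\rho(Q(\zeta)M)\ge\log\rho(\Delta M)\ge\log\beta+\log(1+\theta\varepsilon^2/8)\ge\log\beta+\theta\varepsilon^2/9.$$
Each ascent exit thus increases $\log\beta$ by at least $\theta\varepsilon^2/9$ in conditional expectation. The increments are nonnegative and their sum is at most $\log(\mu(M)/\beta_0)$. Summing over the cycles bounds the expected number of ascent exits, and in particular shows that it is finite.

For the last statement, take a small $\kappa>0$. Replace each pair $(\hat x_j,y_j)$ by $(\hat x_j+\kappa y_j,\ y_j+\kappa\hat x_j)$. If both components are zero, replace them by one common vector of norm $\kappa$. After normalization the vectors are strictly aligned, and (7.3) still holds. Apply Lemma 4.4 to $UM$ and take $E=U^*F$. ∎

**Corollary 7.4** *With $M$ and $Q_0$ as in Theorem 7.3, run the algorithm with tolerances $\varepsilon_k\to0$, starting each run from the matrix $Q$ returned by the previous one. With probability one:*

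1. *The bounds $\beta_k$ are nondecreasing and converge to a value $\beta_\infty\in[\beta_0,\mu(M)]$.*
2. *Every accumulation point of $(U_k,\hat x_k,y_k)$ is an equilibrium of $M$ with value $\beta_\infty$, and at least one exists.*
3. *If $M\notin\mathcal N$, these equilibria are strict. In that case $\beta_\infty=\mu(M)$ for all $Q_0$ in an open subset of $\mathcal Q$ containing the optimal matrices.*

**Proof:** The first statement follows from Theorem 7.3. The second follows from (7.3), because the triples lie in a compact set and alignment is a closed condition. If $M\notin\mathcal N$, all equilibria are strict and there are finitely many equilibrium values. So $\beta_\infty=\mu(M)$ whenever $\rho(Q_0M)$ exceeds zero and every equilibrium value below $\mu(M)$. ∎

## 8 Implementation

A pass uses one product with $M$, one with $M^*$, and $O(n)$ further operations. In a full block, $U_j$ can be stored as a Householder reflection times a phase. Each cycle also needs a dominant eigenpair. Apart from logarithmic factors, the expected number of passes is $O(n\varepsilon^{-4})$ if $s=0$ and $O(n\varepsilon^{-5})$ in general. These counts do not involve spectral gaps or eigenvector condition numbers.

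If $\rho(M)>0$, the choice $Q_0=I$ guarantees $\beta\ge\rho(M)$. A matrix $Q$ obtained from the iteration of [PacFD] can also be used as $Q_0$, and its lower bound is never lost.

The threshold in step 3 serves only to guarantee $\rho(\Delta M)\ge\beta+\eta/2$. The ascent exit may be taken as soon as that inequality is verified. If $\zeta$ is chosen to maximize $\rho(Q(\zeta)M)$ on the circle, the cycle bound holds deterministically.

## 9 Examples

### 9.1 A reducible matrix

Take two $1\times1$ blocks and
$$M=\begin{bmatrix}1&1\\0&0\end{bmatrix}.$$
Then $\mu(M)=1$, and $QM=M$ for every optimal $Q$. The right and left eigenvectors are multiples of $(1,0)^T$ and $(1,1)^T$. They give an equilibrium, but no positive diagonal matrix maps one to the other. So complete reducibility cannot be dropped from Theorem 6.1(i).

### 9.2 Proof of Theorem 6.1(ii)

Suppose $s\ge1$ and $2s+f\ge4$. Choose orthonormal vectors $e_1,e_3$ in the first repeated scalar block. If $s\ge2$, choose orthonormal $e_2,e_4$ in the second. If $s=1$, choose unit vectors $e_2,e_4$ in two different full blocks. Define
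$$Me_1=e_1+e_2,\qquad Me_2=e_3+\tfrac12e_4,\qquad Me_3=-\tfrac12e_4,\qquad Me_4=e_1,$$
and let $M$ vanish on the orthogonal complement of these four vectors.

Let $V$ be spanned by $e_1,\dots,e_4$ and any full blocks containing them. Both $V$ and $V^\perp$ are invariant. Since $M=0$ on $V^\perp$, that space is a sum of minimal invariant subspaces.

On $V$, let $P$ be the projection onto the first block. The algebra generated by $M$ and $\mathbf\Delta$ contains $PMP=e_1e_1^*$ and $P-e_1e_1^*=e_3e_3^*$. Multiplying these by $M$ on either side shows that it contains $e_2e_1^*$, $e_3e_2^*$, $e_4e_3^*$ and $e_1e_4^*$. Together with $\mathbf\Delta$, these generate all operators on $V$. Thus $V$ is minimal and $M$ is completely reducible.

The compression of $\Delta\in\mathbf\Delta$ to the span of $e_1,\dots,e_4$ has the form $\operatorname{diag}[\delta,z_2,\delta,z_4]$, and
$$\det(I-\Delta M)=(1-\delta)\left(1-\tfrac12\delta z_2z_4\right).$$
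So $\mu(M)=1$, and every optimal $Q$ has $\delta=1$.

Suppose (3.3) holds with $\beta=1$. Then $Q$ is optimal, and $x=D^{-1}u$ and $y=D^2x$ are right and left eigenvectors of $QM$ for the eigenvalue 1. Solving $MQa=a$ for $a=Mx$ gives
$$x=c\,Q(e_1+e_2+z_2e_3),\qquad c\ne0.$$
If $j$ is the block containing $e_2$, then $x_j=c\,Qe_2\ne0$. On the other hand,
$$y^*e_1=y^*QMe_1=y^*e_1+y^*Qe_2,$$
so $y_j^*x_j=0$. This contradicts $y_j^*x_j=\|(Dx)_j\|^2>0$. ∎

### 9.3 Conclusions

For complex uncertainty, a positive $\mu$ is always an equilibrium value in the sense of Definition 3.2. The scaled decomposition holds for all completely reducible matrices exactly when $s=0$ or $2s+f\le3$, and for almost all matrices in every structure.

The convergence results concern the algorithm of Section 7 and not the original iteration. We have not shown that the limit is a local maximum, or that the vectors converge to a single point. The cost bounds assume exact arithmetic, and no numerical experiments are reported.
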